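# How Long Should a Stitch Be? The Minimax Window Length for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory stitching evaluates a target policy by tilting short windows of behavior experience toward that policy and joining them end to end. Experiments favor windows of intermediate length, but the existing theory neither identifies that length nor shows that windows are needed. We determine the minimax error of long-horizon off-policy evaluation from $n$ independent behavior windows, as a function of their length $w$, when the state space has dimension $d$ and the relative value function is Lipschitz. If $D$ is the per-step KL divergence between the policies, the error decreases until $w_*=(d+1)/D$ and then stops improving. A one-pass stitching estimator attains the minimax error for every $w$, up to a factor that tends to one as $d$ grows. For fixed policies and large $d$, the error is $(1+o(1))\,n^{-1/(d+2)}$ with single transitions and $(e+o(1))\,(D/d)\,n^{-1/(d+2)}$ with windows of length $w_*$. Windows therefore reduce the required amount of data by a factor that is super-exponential in the dimension.

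## 1 Introduction

| Window length $w$ | $1$ | $o(d)$ | $c\,w_*$ with $0<c<1$ | at least $w_*$ |
|---|---|---|---|---|
| Minimax error $\times\ n^{1/(d+2)}$ | $1$ | $1/w$ | $e^{c}/w$ | $e/w_*$ |

*Table 1: Consequences of Theorem 3.5 for fixed policies, as $n\to\infty$ and then $d\to\infty$. Each entry is exact up to a factor $1+o(1)$ and is attained by stitching.*

Off-policy evaluation (OPE) asks for the value of a target policy $\pi$ given data logged by a behavior policy $\beta$. Reweighting whole trajectories costs exponentially in the horizon [10]. Chaining single transitions avoids this cost, but in a continuous state space it incurs an approximation error at every step [5, 15].

STITCH-OPE, proposed by Goli et al. [7], lies between these extremes. It models behavior windows of length $w$ conditionally on their first state, tilts them by the product of the policy ratios, and concatenates them. Its ablations find the best performance at intermediate $w$. Its guarantee [7, Theorem 3.3] takes the model error as given, and the bias term in that guarantee is smallest at $w=1$.

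We ask: **is there a statistically correct window length, and what determines it?** Our answer has three parts.

- **A Stitching Estimator.** We stitch logged windows directly and apply the tilt by rejection. The error bound needs no continuity of the dynamics or policies and no bound on the stationary density ratio (Theorem 3.4).
- **The Minimax Window.** We prove a matching lower bound for every $w$. The threshold $w_*=(d+1)/D$ depends on neither the sample size nor the largest policy ratio (Theorem 3.5).
- **Long Stationary Trajectories.** Long stationary trajectories, from which sliding windows can be cut, do not improve the worst-case order of error over the same number of transitions arranged in windows of length $w_*$ (Theorem 3.6).

The exponent $1/(d+2)$ is that of pointwise regression [13]. The new content is the dependence on $w$, $d$ and $D$, including the leading constant. Appendix B discusses earlier work.

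## 2 Preliminaries

**Markov Decision Processes.** The state space $(\mathcal S,\mathrm{dist})$ is a compact metric space of diameter at most $1$, with closed balls $B(s,h)$. Rewards are random and lie in $[0,1]$. The long-run reward $J$ of $\pi$ and its relative value function $V$ satisfy
$$J+V(s)=\mathbb E_\pi[\,r+V(s')\mid s\,]\qquad\text{for all }s. \tag{1}$$

Estimating $J$ amounts to estimating any long-horizon return. Let $H=\sum_{t<T}\gamma^t$. By (1), $\mathbb E_\pi\sum_{t<T}\gamma^t r_t-HJ$ equals $\mathbb E V(s_0)$ minus a convex combination of $\mathbb E V(s_1),\dots,\mathbb E V(s_T)$. If $V$ is 1-Lipschitz, the return divided by $H$ is therefore within $1/H$ of $J$.

**Off-Policy Evaluation from Windows.** The data are $n$ independent windows $(s_0,a_0,r_0,\dots,s_w)$, generated by $\beta$ from $s_0\sim\mu$. Both policies are known. We write
$$\rho(s,a)=\frac{\pi(a\mid s)}{\beta(a\mid s)},\qquad L_t=\prod_{j<t}\rho(s_j,a_j).$$
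The policies are *homogeneous* if the law of $\rho(s,a)$ under $a\sim\beta(\cdot\mid s)$ is finitely supported and does not depend on $s$. An example is a deterministic target on finitely many actions, with its $\varepsilon$-greedy version as the behavior policy.

**Tori.** For a real $d\ge1$ and an integer $1\le p\le d$, let $\mathbb T_{p,d}$ be $(\mathbb R/2\mathbb Z)^p$ with distance $\|s-s'\|_\infty^{p/d}$. Under the uniform law, a ball of radius $h\le1$ has mass $h^d$. When $p=d$, Lipschitz continuity has its usual meaning. When $p<d$, it means Hölder continuity with exponent $p/d$.

## 3 Proposed Methodology

Our estimator is a nonparametric counterpart of STITCH-OPE with both guidance coefficients equal to one. The logged windows that start near the current state take the place of the conditional diffusion model. The parameters are an integer window length $k\le w$, a slack $u>0$, a radius $h$, and a rollout length $M$.

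### 3.1 Guidance by Rejection

Suppose that $\rho\le\kappa$ and that the per-step KL divergence is at most $D$. Plain rejection sampling keeps one window in $\kappa^k$, although a typical target window has weight at most about $e^{kD}$. We avoid this waste by cutting a window when its weight becomes unusually large. Define
$$\sigma=\min\{t\ge1:\ t=k\ \text{ or }\ \log L_t>kD+u\},\qquad \Lambda=\kappa e^{kD+u}.$$
Then $L_\sigma\le\kappa L_{\sigma-1}\le\Lambda$. Accepting the first $\sigma$ steps with probability $L_\sigma/\Lambda$ produces an exact piece of a target trajectory.

### 3.2 Sub-Trajectory Stitching with Logged Windows

**Algorithm 1.** Choose any current state $x$ and read the windows in order.

1. If the window starts outside $B(x,h)$, discard it.
2. Otherwise accept it with probability $L_\sigma/\Lambda$. On acceptance, append its first $\sigma$ transitions to the rollout and set $x\leftarrow s_\sigma$.
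3. Once the rollout has at least $M$ transitions, return the mean $\hat J$ of its first $M$ rewards. If the data run out first, return $\hat J=1/2$.

Informally, each seam changes $V$ by at most $h$, which gives a bias of $h/k$ per step. If balls have mass $\omega h^d$, the data support about $M=nk\omega h^de^{-kD}$ steps. Equating $h/k$ with the noise level $M^{-1/2}$ gives
$$\Phi_n(k)=\left(\frac{e^{kD}}{\omega\,n\,k^{d+1}}\right)^{1/(d+2)},\qquad\text{which is minimized at}\quad w_*=\frac{d+1}{D}. \tag{2}$$
Long windows are affordable in high dimension because discarding all but an $e^{-d}$ fraction of the data enlarges the radius only by a factor $e$.

### 3.3 Theoretical Analysis

**Assumption 3.1 (Policy overlap).** For all $s$ and $a$, we have $\rho(s,a)\le\kappa$ and $\mathrm{KL}(\pi(\cdot\mid s)\,\|\,\beta(\cdot\mid s))\le D$, where $0<D\le\log\kappa$. For homogeneous policies, $D$ denotes the exact divergence.

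**Assumption 3.2 (Dimension).** For some $d\ge1$ and $\omega>0$, we have $\mu(B(s,h))\ge\omega h^d$ for all $s$ and all $h\in(0,1]$.

**Assumption 3.3 (Regularity).** Equation (1) holds with a 1-Lipschitz $V$.

Throughout, we assume $\log\kappa\le d$ and set
$$v=2+\log\kappa,\qquad \eta=\sqrt{v/(d+2)}\le1 .$$
For fixed policies, $\eta\to0$ as $d\to\infty$. All proofs are in Appendix A.

**Theorem 3.4 (Error of stitching).** *Suppose Assumptions 3.1–3.3 hold, and let $k\le w$ be a positive integer with $(k+3)\Phi_n(k)\le e^{-7\eta}$. Run Algorithm 1 with*
$$u=\frac{v}{2\eta},\qquad M=\big\lceil(\eta\,\Phi_n(k))^{-2}\big\rceil,\qquad h=\Big(\frac{7\Lambda M}{\omega nk}\Big)^{1/d}.$$
*Then $\mathbb E|\hat J-J|\le e^{10\eta}\,\Phi_n(k)$.*

For the main result, fix homogeneous policies on $\mathbb T_{p,d}$ and let $\mu$ be uniform, so that $\omega=1$. Define
$$\mathcal R_n(w)=\inf_{\hat J}\ \sup\ \mathbb E|\hat J-J|.$$
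The infimum is over all estimators that use $n$ windows of length $w$. The supremum is over all environments satisfying Assumption 3.3.

**Theorem 3.5 (Minimax window).** *For every $w\ge1$ and all sufficiently large $n$,*
$$e^{-7\eta}\ \le\ \frac{\mathcal R_n(w)}{\Phi_n(\min\{w,w_*\})}\ \le\ e^{11\eta}.$$
*Algorithm 1 with $k=\lceil\min\{w,w_*\}\rceil$ attains the upper bound. The lower bound holds even if the dynamics are deterministic and known.*

The next result allows trajectories of any length and makes $\mu$ the stationary law of the behavior policy.

**Theorem 3.6 (Stationary trajectories).** *Fix homogeneous policies on $\mathbb T_{p,d}$. There are dynamics with a $\beta$-stationary law $\mu$, satisfying Assumption 3.2 for some $\omega\in[D/\log\kappa,1]$, such that the following holds for all large $N$. Let the data be independent behavior trajectories started from $\mu$, with any prescribed lengths summing to $N$. Then every estimator has, for some reward law satisfying Assumption 3.3,*
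$$\mathbb E|\hat J-J|\ \ge\ c_p\,e^{-7\eta}\,\Phi_{N/w_*}(w_*),$$
*where $c_1=1$ and $c_p=1/e$ for $p>1$.*

**Remarks.** Fix the policies and let $d$ be large.

*The threshold is sharp.* Windows of length $c\,w_*$ with $c<1$ increase the minimax error by the factor $e^{c-1}/c+o(1)$, which exceeds one. Steps beyond the first $\lceil w_*\rceil$ can be discarded at a cost of $1+o(1)$.

*The gain is large.* Inverting Theorem 3.5 shows that, for a small target error, independent transitions need
$$\big(d/(eD)\big)^{d}\,e^{O(\sqrt d)}$$
times as much data as windows of length $\lceil w_*\rceil$. This remains true when each window is charged for all its transitions.

*The divergence sets the window.* Charging $\kappa^k$ per window would suggest the length $(d+1)/\log\kappa$. For policies with $\rho\in\{1-\varepsilon,1+\varepsilon\}$, that length is of order $d/\varepsilon$, whereas $w_*$ is of order $d/\varepsilon^2$.

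## 4 Limitations

The numerical constants are not optimized, and the leading constant is identified only as $\eta\to0$. The results transfer to finite-horizon returns only up to the additive term $1/H$. We analyze logged windows and do not analyze a trained diffusion model. We ran no experiments, so we do not claim that (2) predicts the particular window lengths reported in [7].

The lower bound in Theorem 3.5 uses a start law that is not stationary under $\beta$. It compares windows of different lengths started from the same law. It does not show that a one-step method must lose when it is given all the transitions inside long trajectories. For stationary data with $p>1$, our upper and lower bounds differ asymptotically by a factor $e$.

## 5 Conclusion

For a Lipschitz relative value function, the minimax window length is the dimension plus one, divided by the per-step KL divergence. Stitching at that length is minimax optimal, with the exact leading constant in high dimension. It remains to determine the stationary constant for $p>1$ and to test whether learned window models follow the same rule with an intrinsic dimension in place of $d$.

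## References

[1] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *STOC*, 2010.

[2] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[3] X. Chen, Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. *ICML*, 2022.

[4] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

[5] R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

[6] M. Giegrich, R. Oomen, C. Reisinger. K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.

[7] H. Goli, M. Gimelfarb, N. De Lara, H. Nishimura, M. Itkina, F. Shkurti. STITCH-OPE: Trajectory stitching with guided diffusion for off-policy evaluation. *NeurIPS*, 2025. arXiv:2505.20781.

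[8] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

[9] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

[10] Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

[11] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

[12] M. Mehrabi, S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

[13] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 1980.

[14] S. Sussex, O. Gottesman, Y. Liu, S. Murphy, E. Brunskill, F. Doshi-Velez. Stitched trajectories for off-policy learning. 2018.

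[15] Z. Tang, Y. Feng, N. Zhang, J. Peng, Q. Liu. Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*, 2020. arXiv:2010.15392.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] C. Yuan, Y. Chandak, S. Giguere, P. S. Thomas, S. Niekum. SOPE: Spectrum of off-policy estimators. *NeurIPS*, 2021.

## A Theoretical Analysis

### A.1 Moments of the Log Ratio

**Lemma A.1.** *Fix $s$ and let $y=\log\rho(s,a)$. Then*
$$\mathbb E_\pi y^2\le vD,\qquad \mathbb E_\pi\min\{y^2/2,|y|\}\le2D .$$
*If $\mathbb E_\pi y=D$, then also $\mathbb E_\beta\,\rho^{d/(d+1)}\le1-1/(4w_*)$.*

*Proof.* Let $\psi(y)=e^{-y}-1+y$. Since $\mathbb E_\pi e^{-y}=\mathbb P_\beta(\rho>0)\le1$, we have $\mathbb E_\pi\psi(y)\le D$. Moreover,
$$y^2\le(2+y_+)\,\psi(y).$$
For $y\le0$ this follows from the power series. For $y\ge0$ it rearranges to $\tanh(y/2)\le y/2$. The first claim follows because $y\le\log\kappa$. The second follows because $\min\{y^2/2,|y|\}\le2y^2/(2+|y|)$.

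For the last claim, put $\epsilon=1/(d+1)$. If $y\le0$, the power series gives $\psi(\epsilon y)\le\epsilon^2\psi(y)$. If $0\le y\le\log\kappa$, then $\psi(\epsilon y)\le\epsilon^2y^2/2\le\epsilon^2v\,\psi(y)/2$. Hence
$$\mathbb E_\beta\,\rho^{1-\epsilon}=\mathbb E_\pi e^{-\epsilon y}=1-\epsilon D+\mathbb E_\pi\psi(\epsilon y)\le1-\epsilon D\,(1-\epsilon v/2).$$
Finally, $\epsilon D=1/w_*$ and $\epsilon v/2\le(d+2)/(2d+2)\le3/4$. ∎

### A.2 Analysis of the Estimator (Theorem 3.4)

**Lemma A.2 (Cuts lose few steps).** *Under $\pi$, from any start state, $\mathbb E\sigma\ge k\,(1-v/(4u))$.*

*Proof.* The process
$$Z_t=\log L_t-\sum_{j<t}\mathrm{KL}(\pi(\cdot\mid s_j)\,\|\,\beta(\cdot\mid s_j))$$
is a martingale under $\pi$. Lemma A.1 gives $\mathbb EZ_\sigma^2\le kvD$. On the event $\{\sigma<k\}$ we have $Z_\sigma>(k-\sigma)D+u$, so $Z_\sigma^2\ge4(k-\sigma)Du$. Taking expectations gives $\mathbb E(k-\sigma)\le kv/(4u)$. ∎

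**Lemma A.3 (Bias and noise).** *If $u\ge v/2$, $h\le1$ and $n\omega h^d\ge7\Lambda M/k$, then*
$$\mathbb E|\hat J-J|\le\frac{h}{k\,(1-v/(4u))}+\frac1{\sqrt M}+\frac{k+3}{M}.$$

*Proof.* Extend the data to an infinite independent sequence, and run steps 1 and 2 indefinitely. Let $\tilde J$ be the mean of the first $M$ rewards of this rollout.

*Law of the rollout.* Given $s_0$, the weight $L_\sigma$ is the density of the stopped target trajectory with respect to the stopped behavior trajectory. In particular, it has mean one. Given the past, the next window is therefore accepted with probability
$$\mu(B(x,h))/\Lambda\ \ge\ q:=\omega h^d/\Lambda.$$
Given also its acceptance and its start state, the appended segment is a target trajectory stopped at $\sigma$.

Write $(s_t,a_t,r_t,s_t')$ for the $t$-th transition of the rollout. Since $\sigma$ is a stopping time, this transition is one step of $\pi$ from $s_t$, conditionally on $s_t$ and all earlier transitions of the rollout.

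*Noise.* By (1), the variables $\xi_t=r_t+V(s_t')-V(s_t)-J$ are martingale differences. Each has conditional range at most $2$, and hence conditional variance at most $1$. Thus $\mathbb E|\sum_{t<M}\xi_t|\le\sqrt M$.

*Bias.* Let $K$ be the number of segments needed to reach $M$ transitions. Inside a segment, $s_{t+1}=s_t'$. At a seam, $\mathrm{dist}(s_{t+1},s_t')\le h$. Telescoping gives
$$\Big|\sum_{t<M}(r_t-J)-\sum_{t<M}\xi_t\Big|=\Big|\sum_{t<M}\big(V(s_t)-V(s_t')\big)\Big|\le1+Kh .$$
The first $K$ segments have total length at most $M+k$, and the event $\{K\ge i\}$ is determined by the first $i-1$ segments. Lemma A.2 therefore gives
$$k\,(1-v/(4u))\,\mathbb EK\le M+k.$$
Using $h\le1$ and $1-v/(4u)\ge1/2$, we obtain
$$\mathbb E|\tilde J-J|\le\frac{h}{k\,(1-v/(4u))}+\frac1{\sqrt M}+\frac3M .$$

*Running out of data.* Let $Y_i\in[0,k]$ be the number of transitions appended from window $i$. Its conditional mean given the past is at least $qk/2$. Since $e^{-t}\le1-0.6t$ on $[0,1]$, we have $\mathbb E\exp(-\sum_{i\le n}Y_i/k)\le e^{-0.3nq}$. By hypothesis $nq\ge7M/k$, so
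$$\mathbb P\Big(\sum_{i\le n}Y_i<M\Big)\le e^{M/k-0.3nq}\le e^{-M/k}\le k/M .$$
Outside this event $\hat J=\tilde J$, and on it $|\hat J-J|\le1$. ∎

*Proof of Theorem 3.4.* Write $\Phi=\Phi_n(k)$. Since $\eta\Phi\le1$, we have $M\le2(\eta\Phi)^{-2}$. Substituting into the definition of $h$ and using (2) gives
$$h/k\le\Phi\,\big(14\kappa e^u/\eta^2\big)^{1/d}.$$
We have $1/d\le3\eta^2/v$ and $\eta\log(1/\eta)\le1/e$. The logarithm of the last factor is therefore at most
$$\frac{3\eta^2}{v}\Big(\log(14\kappa)+\frac v{2\eta}+2\log\frac1\eta\Big)\le4\eta+\frac32\eta+\frac3e\eta\le7\eta .$$
Thus $h\le e^{7\eta}k\Phi\le1$, and Lemma A.3 applies with $v/(4u)=\eta/2$. Its first term is at most $e^{8\eta}\Phi$. Each of its other two terms is at most $\eta\Phi$. Finally, $e^{8\eta}+2\eta\le e^{10\eta}$. ∎

### A.3 Tools for the Lower Bounds

Both lower bounds use Le Cam's two-point method [16] in the following form.

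**Lemma A.4.** *Given $\Phi>0$, put $g=\Phi\,(\eta^2/(25000\kappa))^{1/(d+2)}$, and suppose $g\le1/10$. Fix dynamics and a 1-Lipschitz function $U$, and define*
$$f(s)=g+\mathbb E_\pi[U(s')\mid s]-U(s).$$
*Let $\mathcal V$ be the expected number of transitions in the data that start in $\{f\ne0\}$. Suppose that*
$$0\le f\le3g\qquad\text{and}\qquad g^2\,\mathcal V\le42\kappa\,(g/\Phi)^{d+2}. \tag{3}$$
*Then every estimator has $\mathbb E|\hat J-J|\ge e^{-7\eta}\Phi$ for some reward law satisfying Assumption 3.3.*

*Proof.* Consider Bernoulli rewards with means $\frac12\pm f(s)$. Equation (1) holds with $J_\pm=\frac12\pm g$ and $V_\pm=\mp U$.

States and actions have the same law in both environments. A reward observed at $s$ contributes KL divergence at most $(2f)^2/(\frac14-f^2)\le32f^2$. The two data laws therefore have KL divergence at most $288g^2\mathcal V\le\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2$.

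Since $|\hat J-J_+|+|\hat J-J_-|\ge2g$, one of the two risks is at least $g(1-\eta/2)\ge ge^{-\eta}$. It remains to note that
$$\log\frac\Phi g=\frac{\eta^2}{v}\Big(\log(25000\kappa)+2\log\frac1\eta\Big)\le6\eta .\qquad∎$$

Let $\phi$ be the convex function that vanishes on $(-\infty,0]$ and has $\phi'(z)=\min\{z,1\}$ for $z\ge0$. It is 1-Lipschitz, and it is affine with slope one on $[1,\infty)$.

**Lemma A.5.** *For homogeneous policies, any $z\in\mathbb R$ and any $c\ge0$,*
$$-c-D\ \le\ \mathbb E_\pi\,\phi(z-c-\log\rho)-\phi(z)\ \le\ 2D .$$

*Proof.* Put $z'=z-c$ and $y=\log\rho$. The derivative $\phi'$ is nondecreasing, 1-Lipschitz and $[0,1]$-valued. Hence
$$0\le\phi(z'-y)-\phi(z')+\phi'(z')\,y\le\min\{y^2/2,|y|\}.$$
Lemma A.1 and $\mathbb E_\pi y=D$ give $\mathbb E_\pi\phi(z'-y)-\phi(z')\in[-D,2D]$. Adding $\phi(z')-\phi(z)\in[-c,0]$ proves the claim. ∎

### A.4 Proof of the Minimax Bound (Theorem 3.5)

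Let $m=\min\{w,w_*\}$. Since $D\le\log\kappa\le d$, we have $m\ge1$. The upper bound follows from Theorem 3.4, because
$$\Phi_n(\lceil m\rceil)\le e^{D/(d+2)}\Phi_n(m)\le e^{\eta}\,\Phi_n(m).$$

For the lower bound, we apply Lemma A.4 with $\Phi=\Phi_n(m)$, so that $g\to0$ as $n\to\infty$. We construct dynamics in which the target policy moves toward the origin at mean speed $g$, while behavior windows seldom reach it.

*Dynamics.* Set
$$h=gm,\qquad b=\frac h{d+1},\qquad c=g-bD=g\Big(1-\frac m{w_*}\Big)\ge0,\qquad \Delta=c+b\log\kappa\ge g.$$
Write $x\in[0,1]$ for the distance from $s$ to the origin. The next state is the point on the first nonnegative coordinate axis whose distance to the origin is
$$x'=\begin{cases}\big(x-c-b\log\rho(s,a)\big)_+ & \text{if } x\le\frac12\text{ and }\rho(s,a)>0,\\[2pt] 1 & \text{if } x\le\frac12\text{ and }\rho(s,a)=0,\\[2pt] x-g & \text{if } x>\frac12 .\end{cases}$$
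The ratio takes finitely many values. For large $n$ we therefore have $x'\in[0,1]$ and
$$b+(w+1)\Delta<\tfrac12 . \tag{4}$$

*Rewards.* Take $U(s)=b\,\phi(x/b)$, which is 1-Lipschitz. Under $\pi$, the case $\rho=0$ never occurs.

If $x\ge b+\Delta$, then $x$ and $x'$ both lie in the region where $U$ is affine, and $\mathbb E_\pi x'=x-g$. Hence $f(s)=0$.

If $x<b+\Delta$, then $U(s')=b\,\phi(x/b-c/b-\log\rho)$. Lemma A.5 gives
$$0=g-c-bD\le f(s)\le g+2bD\le3g .$$

*Visits under the behavior policy.* Suppose that $x_t<b+\Delta$ for some $t<w$. A step decreases $x$ by at most $\Delta$, so (4) implies $x_0,\dots,x_t<\frac12$. Every earlier step therefore used the first case of the dynamics. It follows that $L_t>0$ and $x_t\ge x_0-tc-b\log L_t$.

We also have $(t+1)c\le mc=h-bmD$, because either $m=w$ or $c=0$. Combining these inequalities,
$$x_0\ \le\ (t+1)c+b\log(e\kappa L_t)\ \le\ h+b\log\big(e\kappa e^{-mD}L_t\big). \tag{5}$$

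By homogeneity, the successive ratios are i.i.d. and independent of $x_0$. For every real $z$,
$$\mathbb P(x_0\le z)\le z_+^d\le h^de^{d(z/h-1)}.$$
Put $\zeta=db/h=d/(d+1)$. Conditioning on $L_t$ in (5) gives
$$\mathbb P(x_t<b+\Delta)\le h^d\,(e\kappa e^{-mD})^{\zeta}\,\mathbb E_\beta L_t^{\zeta}\le e^2\kappa\,h^de^{-mD}\,\mathbb E_\beta L_t^{\zeta},$$
where the last step uses $(1-\zeta)mD\le1$. By Lemma A.1,
$$\sum_{t<w}\mathbb E_\beta L_t^\zeta\le\sum_{t<w}\Big(1-\frac1{4w_*}\Big)^t\le\min\{w,4w_*\}\le4m .$$
Summing over the $n$ windows yields
$$g^2\,\mathcal V\le4e^2\kappa\,n\,g^{d+2}m^{d+1}e^{-mD}=4e^2\kappa\,(g/\Phi)^{d+2}.$$
Since $4e^2<42$, condition (3) holds, and Lemma A.4 completes the proof. ∎

### A.5 Proof of the Stationary Bound (Theorem 3.6)

*Dynamics.* Let $x$ again be the distance to the origin, and put $z=x^d$. Under the uniform law, $z$ is uniform on $[0,1]$. Make the origin absorbing.

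Let $\nu$ be the probability law on $(0,1]$ whose density at $t$ is proportional to $\mathbb P_\pi(\rho>1/t)$. It is well defined because $D>0$, and it is supported on $[1/\kappa,1]$. From $z>0$, a *move* is defined as follows. If $z\le\rho(s,a)$, set $z'=z/\rho(s,a)$. Otherwise draw $z'\sim\nu$. The next state is then drawn from the uniform law conditioned on this value of $z'$.

Under $\beta$, a move preserves the uniform law. Indeed, if $z$ is uniform, the first case contributes the density
$$\mathbb E_\beta[\rho\,\mathbf 1\{\rho t\le1\}]=\mathbb P_\pi(\rho\le1/t)$$
at $z'=t$. The remaining mass is distributed according to $\nu$, so it contributes $\mathbb P_\pi(\rho>1/t)$. The two densities sum to one.

Under $\pi$, every move satisfies $\log\rho\le\log(z/z')\le\log\kappa$. Hence
$$\chi(z):=\frac{D}{\mathbb E_\pi[\log(z/z')\mid z,\ \text{move}]}\in\Big[\frac D{\log\kappa},\,1\Big].$$
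The environment makes a move with probability $\chi(z)$, independently of the action, and otherwise stays in place. Under $\pi$, the mean change of $\log z$ is then exactly $-D$.

Under $\beta$, let $\mu$ have density $\omega/\chi(z)$ with respect to the uniform law, where $\omega\in[D/\log\kappa,1]$ is the normalizing constant. The mass that moves in one step is $\omega$ times the uniform law, and a move preserves it. Thus $\mu$ is stationary. Since $\chi\le1$, it satisfies Assumption 3.2.

If $z$ is below the smallest positive value of $\rho$, then every move under $\pi$ uses the first case. In that range $\chi(z)=1$, and $\mu$ has density $\omega$.

*Rewards.* We apply Lemma A.4 with $\Phi=c_p\,\Phi_{N/w_*}(w_*)$. Put $\lambda=1+d/e$ if $p=1$, and $\lambda=d$ otherwise. Define
$$b=g/D,\qquad z_0=(\lambda b)^d,\qquad U(s)=b\,\phi\big(\log(z/z_0)\big),$$
with $U=0$ at the origin.

We check that $U$ is 1-Lipschitz. Suppose first that $p>1$. As a function of $x$, $U$ is constant for $x\le\lambda b$ and has derivative at most $bd/x\le1$ beyond that point.

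Now suppose that $p=1$, so that $|z-\tilde z|\le\mathrm{dist}(s,\tilde s)^d$. For all $t\ge0$ we have $\log(1+t)\le\lambda t^{1/d}$. For $t\le1$ this follows from $\log(1+t)\le t$. For $t\ge1$ it follows from $\log(1+t)\le1+\log t$ and $\log t\le(d/e)\,t^{1/d}$. Therefore
$$|U(s)-U(\tilde s)|\le b\left|\log\frac{\max\{z,z_0\}}{\max\{\tilde z,z_0\}}\right|\le b\log\Big(1+\frac{|z-\tilde z|}{z_0}\Big)\le|z-\tilde z|^{1/d}\le\mathrm{dist}(s,\tilde s).$$

If $z\ge e\kappa z_0$, both the current and the next state lie in the affine range of $\phi$, so $f=g-bD=0$. For large $N$, the threshold $e\kappa z_0$ is below the smallest positive value of $\rho$. For $0<z<e\kappa z_0$, Lemma A.5 with $c=0$ then gives $0\le f\le3g$. At the origin, $f=g$.

*Visits.* By stationarity, $\mathcal V\le N\omega\,e\kappa z_0$. In both cases for $p$ we have $c_p\lambda\le(d+e)/e$, and so
$$(c_p\lambda)^d\le e^{e-1}\Big(\frac{d+1}{e}\Big)^d .$$
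From (2),
$$\Phi_{N/w_*}(w_*)^{-(d+2)}=\frac{\omega N}{e}\Big(\frac{d+1}{eD}\Big)^d .$$
Combining these facts and using $c_p\le1$,
$$g^2\,\mathcal V\le e\kappa\,\omega N\,(\lambda/D)^d\,g^{d+2}\le e^{e+1}\kappa\,(g/\Phi)^{d+2}.$$
Since $e^{e+1}<42$, condition (3) holds, and Lemma A.4 completes the proof. ∎

## B Related Work

**Stitching and Resampling.** The question, and the design of tilting windows before joining them, come from Goli et al. [7]. Building artificial trajectories from nearby logged transitions, with a Lipschitz charge at each seam, is due to Fonteneau et al. [5]. Giegrich et al. [6] develop nearest-neighbor resampling for stochastic control. Sussex et al. [14] stitch logged sequences to reduce the variance of importance sampling. Mandel et al. [11] use rejection sampling for offline evaluation, both per state and per episode. Algorithm 1 combines these ideas. To our knowledge, no earlier work determines a minimax segment length for stitching or gives a matching lower bound as a function of that length.

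**Nonparametric OPE.** For deterministic environments, Tang et al. [15] bound the per-step uncertainty of Lipschitz value iteration by a multiple of the covering radius. Table 1 shows that, with windows, the per-step error can be smaller than the matching radius by a factor of order $d/D$. Chen and Qi [3] give minimax rates for $Q$-function estimation under density bounds. Mehrabi and Wager [12] allow an unbounded stationary density ratio with controlled tails. In our setting, the target's stationary law may be singular with respect to $\mu$.

**Multi-Step Weighting.** Yuan et al. [17] interpolate between trajectory weights and stationary weights. Hu and Wager [8] obtain minimax rates under partial observability, using a look-back length that grows with the sample size. Our length is set by the geometry of the state space instead. Jia et al. [9] show that trajectory data do not remove worst-case hardness under general value function approximation. Theorem 3.5 measures how much consecutive transitions help in the Lipschitz class.

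**Proof Techniques.** The scale $e^{kD}$ is the familiar sample size for importance sampling [2]. Rejection sampling along a path until a divergence budget is spent appears in interactive compression [1]. The process in Appendix A.4 is a reflected log-likelihood walk, as in Page's CUSUM procedure [4], with an added drift chosen to match the window length.
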